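# A short proof of strong convergence for the multiple-sets split feasibility problem and the split equality fixed point problem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Xu and Shi that a damped projection algorithm converges strongly to the minimum-norm common solution of a multiple-sets split feasibility problem (MSSFP) and a split equality fixed point problem (SEFPP) in real Hilbert spaces. We assume that a common solution exists, that the mappings are quasi-nonexpansive, that the weights are positive and obey a step-size bound weaker than theirs, and that the damping parameters tend to zero and have divergent sum. The proof consists of one recursive inequality and one use of weak compactness. It needs no preliminary proof that the iterates are bounded or asymptotically regular, no regularization path, and no case distinction on monotonicity.

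**Keywords:** Multiple-sets split feasibility problem; Split equality fixed point problem; Minimum-norm solution; Strong convergence; Halpern iteration

## 1 Introduction and preliminaries

Throughout, $H_1,H_2,H_3$ are real Hilbert spaces, $\mathrm{Fix}(T)$ is the fixed point set of a mapping $T$, and $P_C$ is the metric projection onto a nonempty closed convex set $C$.

The split feasibility problem of Censor and Elfving [4] asks for $x\in C$ with $Ax\in Q$, where $C,Q$ are closed and convex and $A$ is bounded and linear. Byrne [3] treated it by the CQ algorithm. To obtain strong convergence in infinite dimensions, Wang and Xu [17] added a damping factor:
$$x_{n+1}=P_C\big[(1-\tau_n)\big(x_n-\gamma A^*(I-P_Q)Ax_n\big)\big].\tag{1.1}$$

Censor et al. [5] extended the problem to several sets, and Moudafi [12] introduced the SEFPP. Shi, Chen and Wu [15] applied damping to split equality problems. Xu and Shi [20] then considered the MSSFP
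$$x\in\bigcap_{i=1}^{t_1}C_i,\qquad y\in\bigcap_{j=1}^{r_1}Q_j,\qquad A_1x\in\bigcap_{i=1}^{t_2}D_i,\qquad B_1y\in\bigcap_{j=1}^{r_2}\Theta_j\tag{1.2}$$
together with the SEFPP
$$x\in\mathrm{Fix}(T_1),\qquad y\in\mathrm{Fix}(T_2),\qquad A_2x=B_2y.\tag{1.3}$$
Here $C_i\subset H_1$, $Q_j\subset H_2$ and $D_i,\Theta_j\subset H_3$ are nonempty, closed and convex. The operators $A_1,A_2:H_1\to H_3$ and $B_1,B_2:H_2\to H_3$ are bounded and linear. The mappings $T_1:H_1\to H_1$ and $T_2:H_2\to H_2$ are nonexpansive or firmly quasi-nonexpansive.

Their main result [20, Theorem 3.2] states that, when a common solution exists, the analogue of (1.1) converges strongly to the one of minimum norm. It assumes step-size bounds, $\tau_n\to0$, $\sum_n\tau_n=\infty$, and
$$\sum_n|\tau_{n+1}-\tau_n|<\infty\qquad\text{or}\qquad|\tau_{n+1}-\tau_n|/\tau_n\to0.\tag{1.4}$$

We know three methods for proving results of this kind.

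1. *Asymptotic regularity.* The proof in [20] shows that the undamped operator is averaged and identifies the fixed points of a composition. It then proves that the iterates are bounded, uses (1.4) to show that consecutive differences vanish, derives two residual limits, and applies the demiclosedness principle before the final recursion. After a change of variable the algorithm is a Halpern iteration [7], so one could quote Wittmann [18] and Xu [19] instead. That moves the work into the quoted theorems.

2. *Lemmas on oscillating sequences.* Suzuki [16] and Saejung [14] showed that Halpern's iteration does not need (1.4) for averaged and for strongly nonexpansive mappings, respectively. Proofs in this line first establish boundedness. They then use a further device, such as Suzuki's lemma on convex combinations, Maingé's two-case argument [10], or the lemma of He and Yang [8]. A recent finite-dimensional treatment, with its own oscillation lemma, is [1, Sect. 3.1].

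3. *The Tikhonov path.* Cominetti, Peypouquet and Sorin [6] compared a continuous trajectory with the minimizers of regularized problems. May [11] carried this over to gradient projection with decreasing regularization parameters. He proves convergence of the regularized minimizers, obtains square summability of the steps from the descent lemma, and combines the two in a perturbed recursion.

These methods suggest a question.

**Question 1.1** *Can the theorem be proved directly from the minimality of the norm, without first studying the asymptotic behavior of the iterates or of an auxiliary path?*

The purpose of this paper is to show that it can. We write down a single recursion for the squared error. If its forcing term exceeded a fixed positive number infinitely often, the iterates at those indices would cluster weakly at a solution of smaller norm than the minimum-norm solution. Section 2 fixes the notation and proves the usual one-step estimate. Section 3 proves the theorem (Theorem 3.2), and Sect. 4 shows that the two conditions on $\tau_n$ that we retain are necessary.

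The closest earlier arguments are those of [6, 11], to which we owe the idea of expressing the forcing term as a difference of squared norms. The observation that points where this difference is positive are automatically bounded also appears in [9, proof of Theorem 3.3], for a differential equation whose objective values have already been shown to converge. Our simplification is to keep the feasibility residual inside the same forcing term, so that it needs no separate treatment. Condition (1.4) is never used, but its dispensability can already be deduced from [14, 16]. The contribution is the proof.

**Definition 1.2** A mapping $T$ on a Hilbert space is *quasi-nonexpansive* if $\mathrm{Fix}(T)\neq\emptyset$ and $\|Tx-q\|\le\|x-q\|$ for all $x$ and all $q\in\mathrm{Fix}(T)$.

This class contains the firmly quasi-nonexpansive mappings and the nonexpansive mappings that have a fixed point. For such a $T$,
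$$\mathrm{Fix}(T)=\bigcap_x\{q:\|Tx-q\|^2\le\|x-q\|^2\},$$
where the inclusion $\supset$ follows by taking $x=q$. Each inequality on the right is affine in $q$, so $\mathrm{Fix}(T)$ is closed and convex, as is well known.

We use only the following textbook facts.

**Lemma 1.3** ([2]) *In a real Hilbert space:*

(a) *The projection onto a nonempty closed convex set $C$ is well defined and nonexpansive, and $\langle u-P_Cu,\,P_Cu-v\rangle\ge0$ for all $u$ and all $v\in C$.*

(b) *Bounded sequences have weakly convergent subsequences, closed convex sets are weakly closed, and continuous convex functions are weakly lower semicontinuous.*

(c) *$\|(1-t)u+tv\|^2=(1-t)\|u\|^2+t\|v\|^2-t(1-t)\|u-v\|^2$ for all $u,v$ and all real $t$.*

## 2 Minimum-norm solution of SEFPP and MSSFP

Let $T_1,T_2$ be quasi-nonexpansive, and put
$$H=H_1\times H_2,\qquad F=\mathrm{Fix}(T_1)\times\mathrm{Fix}(T_2),\qquad G(x,y)=A_2x-B_2y.$$
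As in [20], we assume that the set $\Gamma\subset H$ of common solutions of (1.2) and (1.3) is nonempty. It is closed and convex, so it has a unique point of least norm, $\bar w=P_\Gamma0$.

Let $(\alpha_i),(\beta_i),(\gamma_j),(\delta_j)$ be families of positive weights, each with sum $1$. Positivity is implicit in [20], since a constraint of weight zero would not enter the algorithm. Let $\sigma_1,\sigma_2,\sigma_3,\lambda_1,\lambda_2>0$ satisfy
$$\ell:=\sigma_1+\sigma_2\lambda_1\max\{\|A_1\|^2,\|B_1\|^2\}+\sigma_3\lambda_2\|G\|^2<2.\tag{2.1}$$
The assumptions of [20] are $\lambda_1\max\{\|A_1\|^2,\|B_1\|^2\}<1$, $\lambda_2\|G\|^2<1$ and $\sigma_1+\sigma_2+\sigma_3\le1$. They give $\ell\le1$, and hence (2.1).

The undamped operator of [20] is $S=I-\sigma_1M-\sigma_2\lambda_1N-\sigma_3\lambda_2G^*G$, where
$$
\begin{aligned}
M(x,y)&=\Big(\sum_{i=1}^{t_1}\alpha_i(I-P_{C_i})x,\ \sum_{j=1}^{r_1}\gamma_j(I-P_{Q_j})y\Big),\\
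N(x,y)&=\Big(\sum_{i=1}^{t_2}\beta_iA_1^*(I-P_{D_i})A_1x,\ \sum_{j=1}^{r_2}\delta_jB_1^*(I-P_{\Theta_j})B_1y\Big).
\end{aligned}
$$

We shorten the notation by Pierra's product-space device [13]. List the constraints other than $w\in F$ as $L_kw\in K_k$, with weights $\omega_k$:

| $L_k(x,y)$ | $x$ | $y$ | $A_1x$ | $B_1y$ | $G(x,y)$ |
|---|---|---|---|---|---|
| $K_k$ | $C_i$ | $Q_j$ | $D_i$ | $\Theta_j$ | $\{0\}$ |
| $\omega_k$ | $\sigma_1\alpha_i$ | $\sigma_1\gamma_j$ | $\sigma_2\lambda_1\beta_i$ | $\sigma_2\lambda_1\delta_j$ | $\sigma_3\lambda_2$ |

Give the product of the target spaces the inner product $\sum_k\omega_k\langle u_k,v_k\rangle$, and set
$$Lw=(L_kw)_k,\qquad K=\prod_kK_k,\qquad d(w)=\operatorname{dist}(Lw,K).$$
The function $d$ is continuous and convex. The projection $P_K$ acts componentwise, and $L^*u=\sum_k\omega_kL_k^*u_k$. Therefore
$$S=I-L^*(I-P_K)L,\qquad\Gamma=\{w\in F:d(w)=0\}.\tag{2.2}$$
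Also $\|L\|^2\le\ell$, because for $w=(x,y)$,
$$\|Lw\|^2=\sigma_1\|w\|^2+\sigma_2\lambda_1\big(\|A_1x\|^2+\|B_1y\|^2\big)+\sigma_3\lambda_2\|Gw\|^2.$$

All we need to know about $S$ is the standard estimate for a CQ step.

**Lemma 2.1** *For every $w\in H$,*
$$\|Sw-w\|^2\le\ell\,d(w)^2\qquad\text{and}\qquad\|Sw-\bar w\|^2\le\|w-\bar w\|^2-(2-\ell)\,d(w)^2.$$

*Proof* Let $e=Lw-P_KLw$. Then $\|e\|=d(w)$ and $Sw=w-L^*e$, which gives the first inequality. Since $L\bar w\in K$, Lemma 1.3(a) gives
$$\langle L^*e,w-\bar w\rangle=\|e\|^2+\langle e,P_KLw-L\bar w\rangle\ge d(w)^2.$$
Expanding $\|(w-\bar w)-L^*e\|^2$ gives the second inequality. □

## 3 Main results

**Algorithm 3.1** ([20]) *Choose any $w_0\in H$ and a sequence $\{\tau_n\}\subset(0,1)$, and set*
$$w_{n+1}=P_F\big[(1-\tau_n)Sw_n\big],\qquad n\ge0.$$

**Theorem 3.2** *Let $T_1,T_2$ be quasi-nonexpansive, let $\Gamma\ne\emptyset$, and let the positive parameters of Sect. 2 satisfy (2.1). Suppose that*

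(i) $\tau_n\to0$;

(ii) $\sum_n\tau_n=\infty$.

*Then the sequence $\{w_n\}$ of Algorithm 3.1 converges strongly to the minimum-norm solution $\bar w$ of (1.2) and (1.3).*

*Proof* Put
$$a_n=\|w_n-\bar w\|^2,\qquad b_n=(1-\tau_n)\Big(\|Sw_n\|^2+\frac{2-\ell}{\tau_n}\,d(w_n)^2\Big).$$
We use in turn the nonexpansiveness of $P_F$, Lemma 1.3(c) with $u=Sw_n-\bar w$ and $v=-\bar w$, and Lemma 2.1:
$$
\begin{aligned}
a_{n+1}&\le\|(1-\tau_n)Sw_n-\bar w\|^2\\
&=(1-\tau_n)\|Sw_n-\bar w\|^2+\tau_n\|\bar w\|^2-\tau_n(1-\tau_n)\|Sw_n\|^2\\
&\le(1-\tau_n)a_n+\tau_n\big(\|\bar w\|^2-b_n\big).
\end{aligned}\tag{3.1}
$$

Fix $\varepsilon>0$, and suppose that $b_n\le\|\bar w\|^2-\varepsilon$ for infinitely many $n\ge1$. Both terms of $b_n$ are nonnegative, so along these indices (i) gives
$$d(w_n)\to0\qquad\text{and}\qquad\limsup\|Sw_n\|^2\le\|\bar w\|^2-\varepsilon.$$
Along the same indices $\|Sw_n-w_n\|\to0$ by Lemma 2.1, and hence $\limsup\|w_n\|^2\le\|\bar w\|^2-\varepsilon$. These $w_n$ lie in $F$. By Lemma 1.3(b), they have a weak cluster point $z\in F$ with $d(z)=0$ and $\|z\|^2\le\|\bar w\|^2-\varepsilon$. Then $z\in\Gamma$ by (2.2), contradicting the minimality of $\|\bar w\|$.

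So there is an $m$ such that $\|\bar w\|^2-b_n<\varepsilon$ for all $n\ge m$. For these $n$, (3.1) gives $a_{n+1}-\varepsilon\le(1-\tau_n)(a_n-\varepsilon)$, and therefore
$$a_n-\varepsilon\le(a_m-\varepsilon)\prod_{k=m}^{n-1}(1-\tau_k).$$
The product tends to $0$ by (ii). Thus $\limsup_na_n\le\varepsilon$ for every $\varepsilon>0$, that is, $w_n\to\bar w$. □

*Remark 3.3* Theorem 3.2 contains [20, Theorem 3.2]. The mappings allowed there are quasi-nonexpansive, the step sizes there satisfy (2.1), and (1.4) is an additional hypothesis.

*Remark 3.4* The customary recursion has a forcing term built from $\langle-\bar w,Sw_n-\bar w\rangle$. A positive value of that term neither bounds $w_n$ nor makes it nearly feasible, so both properties have to be proved separately. In (3.1), a positive forcing term means $b_n<\|\bar w\|^2$, which bounds $\|Sw_n\|$ and $d(w_n)^2/\tau_n$ at once. The remaining indices require no argument. This is why the preparatory steps of the three methods in Sect. 1 disappear.

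## 4 Numerical example

Halpern [7] observed that (i) and (ii) are necessary for his iteration. The following example, which can be computed exactly, shows the same for Algorithm 3.1.

Let $H_1=H_2=H_3=\mathbb R$, and let $T_1,T_2,A_1,A_2,B_1,B_2$ all be the identity. Take one set of each kind, with $C_1=Q_1=D_1=\Theta_1=[1,\infty)$. Choose $\sigma_1=\sigma_2=\sigma_3=\frac13$, $\lambda_1=\frac12$ and $\lambda_2=\frac14$. Then $\ell=\frac23$, $\Gamma=\{(s,s):s\ge1\}$ and $\bar w=(1,1)$. If $w_0=(x_0,x_0)$, then $w_n=(x_n,x_n)$, where
$$x_{n+1}=(1-\tau_n)\Big(x_n+\tfrac12\max\{1-x_n,0\}\Big).$$

If $x_n\to1$, this formula forces $\tau_n\to0$, so (i) is necessary.

If $\sum_n\tau_n<\infty$, then $\theta=\prod_n(1-\tau_n)>0$. The choice $x_0=2/\theta$ gives $x_n=x_0\prod_{k<n}(1-\tau_k)\to2$, so (ii) is necessary for convergence to $\bar w$ from every starting point.

## 5 Conclusions

For a consistent problem with quasi-nonexpansive mappings and positive parameters satisfying (2.1), the algorithm of Xu and Shi converges strongly to the minimum-norm solution whenever $\tau_n\to0$ and $\sum_n\tau_n=\infty$. Neither condition on $\tau_n$ can be dropped. Beyond textbook facts about Hilbert spaces, the proof uses only the one-step estimate of Lemma 2.1, the recursion (3.1), and the minimality of $\|\bar w\|$.
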